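# The Optimal Detection Radius of Certified Model-Claim Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

A certified verifier of a model claim must accept every authorized deployment of the claimed model, and it should reject substitutes that are far from all of them. Lu et al. (2026) proved that a certain separation suffices for their verifier CertClaim. We determine how much separation is necessary. First, we prove a strictly smaller detection radius for the same verifier, together with a guarantee for much smaller numbers of permutations. Second, we prove non-asymptotic lower bounds that match it, leading constant included. They match in every small-radius regime for verifiers that test deployments one by one, and for all verifiers when the number of channels or of deployments is bounded. Third, we show that spending the same calibration budget sequentially removes the logarithmic cost of the number of deployments, and we prove that the resulting radius is optimal in order, with the exact constant for a bounded number of channels.

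## 1 Introduction

Users of a coding-agent service pay for a named model that they cannot inspect. The provider may legitimately serve this model under several sampling presets, prompts and numerical formats. Lu et al. (2026) list these configurations (called *cells*) in a contract. Their verifier CertClaim compares an audit with calibration data from each cell, and it accuses the provider only when every cell is refuted. Their main guarantee is a radius beyond which a substitute is detected with probability $1-\beta$, while honest providers are accused with probability at most $\alpha$.

However, this radius is only sufficient. Their accompanying impossibility bound compares a substitute with one known cell at a time, so it does not see the cost of noisy calibration, of many cells or of many channels. This leaves a basic question: *what is the smallest separation that a certified verifier can detect?*

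Two difficulties arise. All cells share one audit but have their own calibration errors, so the comparisons are neither independent nor identical (Challenge 1). Moreover, a verifier may pool information across arbitrarily many cells, which a two-point lower bound cannot control (Challenge 2). We handle the first with a two-level union bound and the second with an orthogonal decomposition of the verifier's decision.

Our contributions are as follows.

1. We strictly reduce the detection radius of CertClaim without changing the verifier (Theorem 1).
2. We prove matching lower bounds (Theorem 2). The bound for arbitrary verifiers contains one correction term, which we show cannot be removed (Proposition 1).
3. We give a sequential calibration rule whose radius stays bounded as the contract grows, and prove its optimality (Theorem 3). At the same total budget, it beats every verifier with fixed calibration by an unbounded factor.

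## 2 Related Work

### 2.1 Model Auditing with Guarantees

Equality tests such as MET (Gao et al., 2025) compare a service with one reference deployment. Lu et al. (2026) introduced the contract, and their Theorem 2 is the best detection condition that we know for it. Kim et al. (2022) established minimax rates for permutation tests with a single reference sample.

### 2.2 Testing against Many References

**Fixed Samples.** Rejecting only when every cell is refuted is the intersection–union principle (Berger, 1982). In classification from training sequences, Gutman (1989) proved that class-by-class tests have optimal error exponents, and Zhou et al. (2020) obtained second-order terms. However, these results fix the alphabet and the number of classes. Our bounds are uniform in the numbers of cells and channels.

**Adaptive Samples.** Adaptive queries save a logarithmic factor in computing the OR of noisy bits (Feige et al., 1994), and Zhu et al. (2023) found the sharp constant. Kaufmann et al. (2018) test sequentially whether the smallest of several means exceeds a threshold. These works motivate our sequential rule. However, their threshold is known and their budget is an expectation. Here the threshold is the noisy audit and the budget is a hard cap.

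## 3 Revisiting the Detection Condition of CertClaim

**Settings.** There are $m$ cells, $S$ strata of tasks and $J$ bounded evidence channels. We rescale each channel to $[0,1]$, so that one task yields a *unit* in $[0,1]^J$. An *instance* consists of laws $Q^s$ for the service and $P_g^s$ for each cell $g$, in each stratum $s$. It is *honest* if some $g$ has $Q^s=P_g^s$ for all $s$.

The audit has $K$ units from each $Q^s$, and cell $g$ has $n$ calibration units from each $P_g^s$. All units are independent, while the channels within a unit may be arbitrarily dependent. Let $\bar X$ and $\bar Y_g$ be the sample mean vectors, averaged over strata, and let $\mu_0$ and $\mu_g$ be their expectations. The *separation* of the instance is $\min_g\|\mu_g-\mu_0\|_\infty$. A separation $r$ corresponds to $c_jSr$ in the units of Lu et al., where $c_j$ is the range of channel $j$. We write

$$M=KS,\qquad N=nS,\qquad u=\frac1{2M},\qquad v=\frac1{2N},\qquad \sigma=\sqrt{u+v}.$$

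**The Verifier.** For each $g$ and $j$, CertClaim draws $B$ permutations within strata and sets $p_{g,j}=(1+W_{g,j})/(B+1)$. Here $W_{g,j}$ counts the permuted values of $|\bar X_j-\bar Y_{g,j}|$ that are at least the observed one. It merges these with $E$ probe $p$-values into a valid $p_g$, and rejects if $\max_gp_g\le\alpha$. With $J'=2(1+E)J$, we use two facts from Lu et al.

- **(F1)** $p_g\le J'\min_jp_{g,j}$ (their Proposition 3(1)).
- **(F2)** Given the data, a permuted statistic is at least $t$ with probability at most $2\exp\{-t^2/((1+1/n)\sigma^2)\}$. This is Step 2 in the proof of their Theorem 2, and follows from Serfling (1974).

**The Existing Condition.** If $B\ge\frac{J'}\alpha\max\{8,3\log\frac{4m}\beta\}$, their Theorem 2 guarantees detection with probability $1-\beta$ at separation

$$r_{\rm old}=\sigma\sqrt{\Big(1+\frac1n\Big)\log\frac{8J'}\alpha}+\sqrt{u\log\frac{8J}\beta}+\sqrt{v\log\frac{8m}\beta}.$$

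The last two terms add the worst audit error to the worst calibration error. This ignores that the two are independent, and it charges for all $J$ channels even when $m<J$. The $\log m$ term has a different source: a single cell with an unlucky calibration set blocks the rejection.

## 4 Methodology

### 4.1 Preliminaries

**Definition 1 (Detection Radius).** A verifier is *certified* if it rejects every honest instance with probability at most $\alpha$. Its *radius* is the infimum of all $r\ge0$ such that it rejects every instance of separation greater than $r$ with probability at least $1-\beta$.

**Definition 2 (Cell-wise Verifier).** A verifier is *cell-wise* if it rejects only when each of $m$ tests $\psi_g$ rejects. The test $\psi_g$ uses only the audit, the calibration set of $g$ and auxiliary randomness, and it has level $\alpha$ whenever the service follows cell $g$.

CertClaim is cell-wise. Let $r^*$ and $r^*_{\rm cell}$ be the infima of the radius over all certified verifiers and over cell-wise ones. The existing condition assumes nothing about the power of probes, so our lower bounds take them to be uninformative.

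### 4.2 Combining Audit and Calibration Errors

For $0<b_1\le b_2$, define

$$\Gamma(b_1,b_2)=\max\{\sqrt u\,x+\sqrt v\,y:\ x,y\ge0,\ x^2\le b_1,\ x^2+y^2\le b_2\}.$$

The maximizer over the disc is $\sqrt{b_2}(\sqrt u,\sqrt v)/\sigma$. If it violates the first constraint, then that constraint is active. Hence

$$\Gamma(b_1,b_2)=\begin{cases}\sigma\sqrt{b_2}&\text{if }ub_2\le\sigma^2b_1,\\ \sqrt{ub_1}+\sqrt{v(b_2-b_1)}&\text{otherwise.}\end{cases}$$

Put $q=\min\{m,J\}$ and $q'=\min\{m,2J\}$. Our target radius is

$$\boxed{\ \rho=\sigma\sqrt{\log\frac J\alpha}+\Gamma\Big(\log\frac q\beta,\ \log\frac m\beta\Big).\ }$$

In the first branch of $\Gamma$, the cells behave as if each had its own audit. In the second, the shared audit error saturates, and further cells add only calibration error.

### 4.3 Calibrating Sequentially

An *adaptive* verifier sees the audit and then draws at most $mN$ calibration units, one at a time, from cells and strata of its choice. This is the same total as before. Let $r^*_{\rm ad}$ be the infimum of the radius over certified adaptive verifiers.

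Put $a=\log(2J/\alpha)$, $H=\sqrt a/(4\sigma)$ and $d=\sigma\sqrt a-H/N>0$. Our verifier $V_{\rm seq}$ has three steps.

- **Step I.** Run the audit and compute $\bar X$.
- **Step II.** Visit the cells in turn. In each cell, draw units $Z_1,Z_2,\dots$, each from a uniformly random stratum. Declare the cell refuted at the first $k$ with $\|\sum_{i\le k}(Z_i-\bar X)\|_\infty\ge H+kd$.
- **Step III.** Reject if all cells are refuted within $mN$ draws in total.

Cells that are refuted early leave their unused draws to the unlucky ones.

## 5 Theoretical Analyses

All proofs are in Appendix B.

### 5.1 A Sharper Detection Condition for CertClaim

**Theorem 1 (Certified Detection).** *Let $\alpha,\beta\in(0,1)$ and $k=\lfloor(B+1)\alpha/J'\rfloor\ge1$. Define $\eta$ by $\Pr(\mathrm{Bin}(B,\eta)\ge k)=\beta/(2m)$. CertClaim rejects with probability at least $1-\beta$ whenever the separation is at least*

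$$r_{\rm new}=\sigma\sqrt{\Big(1+\frac1n\Big)\log\frac2\eta}+\Gamma\Big(\log\frac{2q'}\beta,\ \log\frac{2m}\beta\Big).$$

*This remains true for calibration sizes that are unequal and at least $n$. We always have $\eta\ge\frac k{eB}(\frac\beta{2m})^{1/k}$. Under the condition on $B$ of Lu et al., $\eta\ge\alpha/(4J')$ and $r_{\rm new}<r_{\rm old}$.*

Theorem 1 therefore implies their theorem. It also covers their choice $B=1{,}999$ at $\alpha=0.05$ for all $J'\le100$, whereas their condition fails once $J'>12$. Under their condition, $r_{\rm new}\le(1+1/n)\rho+O(\sigma\sqrt{\log(2+E)})$.

### 5.2 Optimality of the Radius

**Theorem 2 (Optimal Radius).** *Let $\alpha,\beta,\rho\le1/4$, and put $\varepsilon=6\sigma+2\rho^3$.*

*(1) For cell-wise verifiers, $\ \rho-\varepsilon\le r^*_{\rm cell}\le\rho+\sigma$.*

*(2) For all certified verifiers, $\ \rho-\varepsilon-\sigma\Lambda\le r^*\le\rho+\sigma$, where*

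$$\Lambda=\min\Big\{\sqrt{\log\tfrac J\alpha}-\sqrt{\log\tfrac1\alpha},\ \sqrt{\log\tfrac m\beta}-\sqrt{\log\tfrac1\beta}\Big\}\le\sqrt{\log q}.$$

Consider any sequence of problems with $\rho\to0$ and $\rho/\sigma\to\infty$. Theorem 2 gives $r^*_{\rm cell}\sim\rho$, with no restriction on $m$, $J$ or $K/n$. It gives $r^*\sim\rho$ whenever $\sigma\Lambda=o(\rho)$, and in particular when $J$ or $m$ is bounded. In every case $r^*\ge(\frac12-o(1))\rho$, because $\rho\ge2\sigma\sqrt{\log q}$. CertClaim itself attains $(1+o(1))\rho$ when $n\to\infty$, $E$ is bounded and $B$ meets the old condition.

### 5.3 Removing the Cost of the Contract Size

Let $\sigma_m=\sqrt{u+v/m}$ and $T(r)=\frac12\tanh(2r)$. Note that $r-2r^3\le T(r)\le r$ for $r\ge0$. Put

$$\rho_{\rm ad}=\sigma\sqrt{\log\frac1\alpha}+\sigma_m\sqrt{\log\frac1\beta}.$$

**Theorem 3 (Sequential Calibration).** *(1) $V_{\rm seq}$ is certified, and its radius is at most*

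$$\sigma\sqrt{\log\frac{2J}\alpha}+\sigma_m\sqrt{\log\frac{q'}\beta}+2v.$$

*(2) If $\alpha,\beta\le1/4$, then $r^*_{\rm ad}\ge T(\rho_{\rm ad}-2\sigma)$ and*

$$r^*_{\rm ad}\ge T\Big(\max\{\sqrt u,\sqrt{v/3}\}\big(\sqrt{\log(J/\alpha)}-2\big)\Big).$$

Since $q'\le2J$, the bound in (1) stays bounded as $m$ grows. We also have $\max\{\sqrt u,\sqrt{v/3}\}\ge\sigma/2$. So when the bound in (1) tends to zero and is much larger than $\sigma$, it is optimal in order for every $J$. For bounded $J$ it is optimal with its constant: $r^*_{\rm ad}\sim\rho_{\rm ad}$.

The table compares leading terms. Unlisted parameters among $\alpha,\beta,m,J,E$ are fixed, and the budgets grow so that $n\to\infty$ and the radii vanish.

| Regime | $r_{\rm old}$ | $r_{\rm new}\sim r^*$ | $r^*_{\rm ad}$ |
|---|---|---|---|
| $\beta\to0$, $K=n$ | $2\sqrt{u\log\frac1\beta}$ | $\sqrt{2u\log\frac1\beta}$ | $\sqrt{(1+\frac1m)u\log\frac1\beta}$ |
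| $J\to\infty$, $n\gg K$ | $2\sqrt{u\log J}$ | $\sqrt{u\log J}$ | $\sqrt{u\log J}$ |
| $m\to\infty$, $K=n$ | $\sqrt{v\log m}$ | $\sqrt{v\log m}$ | $O(\sqrt v)$ |

In the three rows, the budget needed for a given separation falls by factors of $2$, $4$ and order $\log m$. The last saving requires adaptive calibration.

## 6 Conclusion

We replaced the sufficient detection condition of CertClaim by a smaller radius with matching lower bounds. With fixed calibration, every certified verifier pays for the number of cells. Sequential calibration removes this cost at the same total budget.

## A Further Theoretical Results

The correction $\sigma\Lambda$ in Theorem 2(2) is needed, because a verifier that pools the cells can beat every cell-wise verifier.

**Proposition 1 (The Gain from Pooling).** *Let $S=1$ and fix $\alpha,\beta\le1/4$. Suppose that $m\to\infty$, $\log J/\log m\to\infty$ and $K\ge(\log J)^2$. If $n$ grows sufficiently fast, then*

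$$r^*=\rho-(1+o(1))\,\sigma\sqrt{\log m},\qquad r^*_{\rm cell}=\rho+O(\sigma).$$

## B Proofs

### B.1 Auxiliary Lemmas

For each cell $g$, choose a channel $j(g)$ and a sign $\epsilon_g$ such that $\epsilon_g(\mu_g-\mu_0)_{j(g)}=\|\mu_g-\mu_0\|_\infty=:\delta_g$. Put

$$\xi_g=\epsilon_g(\bar X-\mu_0)_{j(g)},\qquad \zeta_g=-\epsilon_g(\bar Y_g-\mu_g)_{j(g)}.$$

Then

$$|(\bar Y_g-\bar X)_{j(g)}|\ge\delta_g-\xi_g-\zeta_g.\tag{1}$$

Hoeffding's lemma gives $\mathbb Ee^{\lambda\xi_g}\le e^{\lambda^2u/4}$ and $\mathbb Ee^{\lambda\zeta_g}\le e^{\lambda^2v/4}$. There are at most $q'$ distinct variables among the $\xi_g$.

**Lemma 1 (Two-level Union Bound).** *Let $\beta'\in(0,1)$, $b_1=\log(q'/\beta')$ and $b_2=\log(m/\beta')$. Then $\Pr(\max_g(\xi_g+\zeta_g)\ge\Gamma(b_1,b_2))\le\beta'$.*

*Proof.* Fix $t>0$, $\tau\in(0,1]$ and $\lambda=2t/(v+\tau u)$. Consider a class of $m_i$ cells that share one variable $\xi$. Given the audit, the probability that one of them has $\xi+\zeta_g\ge t$ is at most

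$$\min\{1,m_ie^{\lambda(\xi-t)+\lambda^2v/4}\}\le m_i^\tau e^{\tau\lambda(\xi-t)+\tau\lambda^2v/4}.$$

The expectation of the right side is at most $m_i^\tau\exp\{-t^2/(u+v/\tau)\}$. By concavity, $\sum_im_i^\tau\le q'^{\,1-\tau}m^\tau$. So the total probability is at most $\beta'$ when

$$t^2=(u+v/\tau)\big(b_1+\tau(b_2-b_1)\big).$$

If $ub_2\le\sigma^2b_1$, take $\tau=1$. Otherwise take $\tau^2=vb_1/(u(b_2-b_1))<1$. In both cases $t=\Gamma(b_1,b_2)$. ∎

We also use the following perturbation property of $\Gamma$.

**(P)** For $x,y,c\ge0$, the vector $z=((x-c)_+,(y-c)_+)$ has Euclidean norm at most $(\sqrt{x^2+y^2}-c)_+$. Replacing $(x,y)$ by $z$ lowers $\sqrt ux+\sqrt vy$ by at most $\sqrt2c\sigma$.

The first claim holds because $z+cz/|z|\le(x,y)$ coordinatewise when $z\ne0$. The second holds because $\sqrt u+\sqrt v\le\sqrt2\sigma$. We will combine (P) with the bound $\sqrt{\log2s}\le\sqrt{\log s}+0.3$ for $s\ge4$.

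The lower bounds use instances whose strata have identical laws and whose channels are independent bits. A bit with *parameter* $\theta$ has mean $\frac12+T(\theta)=(1+e^{-4\theta})^{-1}$. Its log-partition function $A(\theta)=\log(1+e^{4\theta})$ satisfies $0\le A''\le4$.

The *distance* between two product laws of bits is $(2\sum_i(\theta_i-\theta_i')^2)^{1/2}$. Thus shifting one channel by $\sqrt u\,x$ in the audit and by $\sqrt v\,y$ in one calibration set has distance $\sqrt{x^2+y^2}$.

**Lemma 2 (Shift).** *Consider finitely many triples $(P_i,P_i',f_i)$, where $f_i$ takes values in $[0,1]$ and $P_i,P_i'$ are at distance at most $d_0<z$. If the average of $\mathbb E_{P_i}f_i$ is at most $e^{-z^2}$, then the average of $\mathbb E_{P_i'}f_i$ is at most $e^{-(z-d_0)^2}$.*

*Proof.* Assume $d_0>0$ and put $\gamma=z/d_0$. Since $2\theta^2-A(\theta)$ is convex,

$$A(\theta+\gamma\delta)-\gamma A(\theta+\delta)+(\gamma-1)A(\theta)\le2\gamma(\gamma-1)\delta^2.$$

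Summing over bits gives $\mathbb E_{P_i}(dP_i'/dP_i)^\gamma\le e^{\gamma(\gamma-1)d_0^2}$. By Hölder's inequality,

$$\mathbb E_{P_i'}f_i\le(\mathbb E_{P_i}f_i)^{1-1/\gamma}e^{(\gamma-1)d_0^2}.$$

Average over $i$ and apply Jensen's inequality. The resulting exponent is $-z^2+zd_0+zd_0-d_0^2=-(z-d_0)^2$. ∎

**Lemma 3 (Hiding a Shift).** *Let $U_i$ and $W_{il}$, for $i\le I$ and $l\le w$, be independent blocks of independent bits. Let $f\in[0,1]$ depend on them and on further independent randomness, with $\mathbb Ef\le p<1$. Let $\mathbb E^{il}$ denote expectation after shifting $U_i$ by distance $x$ and $W_{il}$ by distance $y$, where*

$$x\le\big(\sqrt{\log(I/p)}-2\big)_+,\qquad\sqrt{x^2+y^2}\le\big(\sqrt{\log(Iw/p)}-2\big)_+.$$

*Then the average of $\mathbb E^{il}f$ over $(i,l)$ is at most $p+2e^{-2}$. If $y=0$, it is at most $p+e^{-2}$.*

*Proof.* Put $f_i=\mathbb E[f\mid U_i]-\mathbb Ef$ and $f_{il}=\mathbb E[f\mid U_i,W_{il}]-\mathbb E[f\mid U_i]$. These functions take values in $[-1,1]$ and have mean zero. Those with different $i$ are independent. Given $U_i$, the $f_{il}$ are independent and centered. So all of these functions are mutually orthogonal.

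Moreover, $\mathbb Eff_i=\mathbb Ef_i^2$ and $\mathbb Eff_{il}=\mathbb Ef_{il}^2$. Bessel's inequality gives

$$\sum_i\mathbb Ef_i^2+\sum_{i,l}\mathbb Ef_{il}^2\le\mathbb Ef^2\le p.$$

The shift changes only two blocks, so $\mathbb E^{il}f=\mathbb Ef+\mathbb E^{il}f_i+\mathbb E^{il}f_{il}$.

If $x=0$, the second term vanishes. Otherwise, the average of $\mathbb Ef_i^2$ is at most $p/I$, so Lemma 2 bounds the average of $\mathbb E^{il}f_i^2$ by $e^{-4}$. By Cauchy–Schwarz, the second term then averages at most $e^{-2}$.

If $y=0$, the third term vanishes because $\mathbb E[f_{il}\mid U_i]=0$. Otherwise, the same argument with $p/(Iw)$ bounds its average by $e^{-2}$. ∎

### B.2 Proof of Theorem 1

Let $t$ be the first term of $r_{\rm new}$. By (1) and Lemma 1 with $\beta'=\beta/2$, with probability at least $1-\beta/2$ every cell has $|(\bar Y_g-\bar X)_{j(g)}|\ge t$.

On this event, (F2) shows that $W_{g,j(g)}$ is conditionally binomial with $B$ trials and success probability at most $\eta$. With conditional probability at least $1-\beta/2$, all $m$ of these counts are therefore at most $k-1$. Then $p_{g,j(g)}\le k/(B+1)\le\alpha/J'$ for all $g$, and (F1) gives rejection. Both (F2) and the moment bounds remain valid for calibration sizes at least $n$.

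The general bound on $\eta$ follows from $\Pr(\mathrm{Bin}(B,\eta)\ge k)\le(eB\eta/k)^k$.

Under the old condition, $\nu=B\alpha/(4J')$ satisfies $\nu\ge\max\{2,\frac34\log\frac{4m}\beta\}$. Hence $k\ge4\nu-1\ge3.5\nu$. As in Lu et al., the Chernoff bound gives

$$\Pr\big(\mathrm{Bin}(B,\tfrac\alpha{4J'})\ge k\big)\le e^{-1.38\nu}\le\frac\beta{4m}.$$

So $\eta\ge\alpha/(4J')$, and $t$ is at most the first term of $r_{\rm old}$. Finally, the second term of $r_{\rm new}$ is at most $\sqrt{u\log(4J/\beta)}+\sqrt{v\log(2m/\beta)}$. This is strictly less than the remaining terms of $r_{\rm old}$. ∎

### B.3 Proof of Theorem 2

*Step 1: the upper bound.* Reject if $\|\bar X-\bar Y_g\|_\infty\ge\sigma\sqrt{\log(2J/\alpha)}$ for every $g$. By Hoeffding's inequality, each of these tests has level $\alpha$, so the verifier is cell-wise and certified. By (1) and Lemma 1, its radius is at most

$$\sigma\sqrt{\log(2J/\alpha)}+\Gamma\big(\log(q'/\beta),\log(m/\beta)\big).$$

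Since $q'\le2q$, property (P) with $c=0.3$ bounds this by $\rho+0.3(1+\sqrt2)\sigma\le\rho+\sigma$.

*Step 2: hard instances.* Write $\Gamma$ for the second term of $\rho$, and put $w=\lfloor m/q\rfloor$, so that $qw\ge m/2$. Apply (P) with $c=2.3$ to the maximizer in $\Gamma$. The resulting pair $(x_1,y_1)$ satisfies the conditions of Lemma 3 with $(I,p)=(q,\beta)$, and

$$\Gamma-4\sigma\le\sqrt ux_1+\sqrt vy_1\le\Gamma.$$

For $J_0\in\{1,J\}$, put $z=(\sqrt{\log(J_0/\alpha)}-2)_+$ and $(x_0,y_0)=z(\sqrt u,\sqrt v)/\sigma$. Define

$$h=\sqrt u(x_0+x_1),\qquad r=h+\sqrt v(y_0+y_1).$$

Then

$$\sigma\sqrt{\log(J_0/\alpha)}+\Gamma-6\sigma\le r\le\rho,\qquad T(r)\ge r-2\rho^3.\tag{2}$$

For $\kappa\in\{\pm1\}^J$ and a channel $j$, we define three laws for the audit together with one calibration set. Every channel $j'\ne j$ has parameter $\kappa_{j'}h/2$ in both samples. The parameters of channel $j$ are $\kappa_j$ times the following values.

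| Law | Audit | Calibration |
|---|---|---|
| $\mathrm{Sub}(\kappa,j)$ | $h/2$ | $h/2-r$ |
| $\mathrm{Mid}(\kappa,j)$ | $h/2-\sqrt ux_1$ | $h/2-r+\sqrt vy_1$ |
| $\mathrm{Hon}(\kappa,j)$ | $-h/2$ | $-h/2$ |

The distance between Mid and Hon is $\sqrt{x_0^2+y_0^2}=z$. Under Sub, the law of the audit does not depend on $j$. By subadditivity of $T$ on $[0,\infty)$, the two means in channel $j$ differ by $T(h/2)+T(r-h/2)\ge T(r)$.

Label $qw$ of the cells as $(i,l)$ with $i\le q$ and $l\le w$. Given $\kappa$ and a permutation $\pi$ of the channels, let cell $(i,l)$ and the audit follow $\mathrm{Sub}(\kappa,\pi(i))$. Give any remaining cell the law of cell $(1,1)$. This instance has separation at least $T(r)$.

Suppose that a verifier has radius less than $T(r)$. It then accepts each of these instances with probability at most $\beta$. Apply Lemma 3 to its acceptance indicator, with $U_i$ the audit bits in channel $\pi(i)$ and $W_{il}$ the bits of cell $(i,l)$ in that channel. For $g=(i,l)$, let $P^g$ be the shifted law. Under $P^g$, the audit and cell $g$ follow $\mathrm{Mid}(\kappa,\pi(i))$. For every $\kappa$ and $\pi$,

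$$\frac1{qw}\sum_gP^g(\text{reject})\ge\frac34-2e^{-2}>0.47.\tag{3}$$

We contradict (3) in three ways.

*Step 3: cell-wise verifiers.* Take $J_0=J$ and average (3) over uniform $\kappa$ and $\pi$. A rejection requires $\psi_g$ to reject. So for some $g$, the test $\psi_g$ rejects under $\mathrm{Mid}(\kappa,j)$ with probability above $0.47$, on average over independent uniform $\kappa$ and $j$.

Let $\kappa'$ be $\kappa$ with its $j$th sign flipped. Then $\kappa'$ and $j$ are again independent and uniform. Under $\mathrm{Hon}(\kappa,j)$, both samples have parameter vector $\kappa'h/2$, which does not depend on $j$ once $\kappa'$ is fixed. Under this law, $\psi_g$ rejects with probability at most $\alpha$.

Fix $\kappa'$ and apply Lemma 3 with $I=J$, $p=\alpha$, $x=z$ and $y=0$, where $U_j$ consists of the bits of both samples in channel $j$. The average rejection probability under Mid is at most $\frac14+e^{-2}<0.39$. This is a contradiction, and (2) gives $r^*_{\rm cell}\ge\rho-\varepsilon$.

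*Step 4: arbitrary verifiers, first bound.* Take $J_0=1$. Starting from $P^g$, shift the audit and cell $g$ from Mid to Hon, and leave the other cells unchanged. The result is an honest instance at distance $z$ from $P^g$. Lemma 3 with a single block gives $P^g(\text{reject})<0.39$ for every $g$, contradicting (3). Hence

$$r^*\ge\sigma\sqrt{\log(1/\alpha)}+\Gamma-\varepsilon.$$

*Step 5: arbitrary verifiers, second bound.* Let cells $2,\dots,m$ return only zeros. A certified verifier then becomes a certified one-cell verifier, which is cell-wise. Apply Steps 2 and 3 with $m=1$. In those instances, every audit mean is at least $\frac12-\frac h2\ge\frac38>T(r)$, so the added cells do not reduce the separation below $T(r)$. Hence

$$r^*\ge\sigma\sqrt{\log(J/\alpha)}+\sigma\sqrt{\log(1/\beta)}-\varepsilon.$$

Since $\Gamma\le\sigma\sqrt{\log(m/\beta)}$, Steps 4 and 5 together give $r^*\ge\rho-\varepsilon-\sigma\Lambda$. ∎

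### B.4 Proof of Theorem 3

*Step 1: validity.* Attach to each cell an infinite i.i.d. stream of units, independent of the audit. Units from cell $g$ have mean $\mu_g$ because their strata are uniform.

Let $g$ be the true cell, and fix a channel and a sign. Let $R_k$ be the signed centered partial sum of its stream, and let $\xi$ be the signed audit error. A boundary crossing in this direction means that $R_k\ge H+kc$ for some $k$, where $c=d+\xi$.

Condition on the audit. If $c>0$, Hoeffding's lemma shows that $\exp\{8c(R_k-kc)\}$ is a supermartingale. Ville's inequality then bounds the crossing probability by $e^{-8Hc}$. This bound is trivial if $c\le0$. Averaging over the audit gives

$$\mathbb Ee^{-8H(d+\xi)}\le e^{-8Hd+16H^2u}=e^{-2a+16H^2\sigma^2}=e^{-a}.$$

A union bound over the $2J$ directions gives level $\alpha$.

*Step 2: power.* Suppose that $V_{\rm seq}$ does not reject. Then it has used $k_g$ draws in cell $g$, with $\sum_gk_g=mN$. Each increment has sup norm at most one, so every cell satisfies

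$$\sum_{i\le k_g}\epsilon_g(Z_{g,i}-\bar X)_{j(g)}\le H+k_gd+1.$$

Sum over the cells and divide by $mN$. Since $H/N+d=\sigma\sqrt a$ and $1/N=2v$,

$$\min_g\delta_g-\max_g\xi_g-\bar\zeta\le\sigma\sqrt a+2v,\qquad \bar\zeta=-\frac1{mN}\sum_g\sum_{i\le k_g}\epsilon_g(Z_{g,i}-\mu_g)_{j(g)}.$$

Given the audit, $\bar\zeta$ is a sum of at most $mN$ martingale differences, each confined to a predictable interval of length $1/(mN)$. Therefore, for $\lambda>0$,

$$\mathbb E\exp\{\lambda(\max_g\xi_g+\bar\zeta)\}\le q'\exp\{\lambda^2\sigma_m^2/4\}.$$

The Chernoff bound gives $\Pr(\max_g\xi_g+\bar\zeta\ge\sigma_m\sqrt{\log(q'/\beta)})\le\beta$, which proves (1).

*Step 3: the first lower bound.* We may assume that the verifier always makes $mN$ draws. Let one channel be a bit and the others be zero. Put

$$z_0=\sqrt{\log(1/\alpha)}-1,\qquad z_1=\sqrt{\log(1/\beta)}-1,\qquad r=\sigma z_0+\sigma_mz_1.$$

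Both $z_0$ and $z_1$ are positive, and $r\ge\rho_{\rm ad}-2\sigma$. Give the audit parameter $0$ and every cell parameter $r$. The separation is $T(r)$. Suppose that the verifier accepts with probability at most $\beta$.

Define $P$ by raising the audit parameter by $uz_1/\sigma_m$ and lowering every cell parameter by $vz_1/(m\sigma_m)$. In both instances all cells have the same law, so the $mN$ draws are i.i.d. whatever the allocation. The two laws of the audit and the draws are at distance $z_1$. By Lemma 2, the rejection event $R$ has $P(R)\ge1-e^{-1}>\frac12$.

Under $P$, the remaining parameter gap is $\sigma z_0$. Define an honest instance $P_g$ by raising the audit parameter by a further $uz_0/\sigma$ and lowering only cell $g$ by a further $vz_0/\sigma$. Let $L_g=\log(dP/dP_g)$ be the log-likelihood ratio of the transcript. It is an audit term plus one term for each draw from cell $g$.

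Each draw belongs to exactly one cell. So $\bar L=\frac1m\sum_gL_g$ is the audit term plus $1/m$ times a sum of $mN$ i.i.d. terms. For a bit shifted by $\delta$, the log-likelihood ratio has mean at most $2\delta^2$ and variance at most $4\delta^2$. Hence $\mathbb E_P\bar L\le z_0^2$ and $\mathrm{Var}_P\bar L\le2z_0^2$.

By Cauchy–Schwarz, $\mathbb E_P[\bar L\mid R]\le z_0^2+2z_0=\log(1/\alpha)-1$. Two applications of Jensen's inequality now give

$$\alpha\ge\frac1m\sum_g\mathbb E_P[\mathbf 1_Re^{-L_g}]\ge\mathbb E_P[\mathbf 1_Re^{-\bar L}]\ge P(R)\,e^{-\mathbb E_P[\bar L\mid R]}>\frac e2\,\alpha.$$

This is a contradiction.

*Step 4: the second lower bound.* Put $z=(\sqrt{\log(J/\alpha)}-2)_+$, and start from the honest instance in which all $J$ channels have parameter $0$ everywhere.

First shift one uniformly chosen channel of the audit by $\sqrt uz$. By Lemma 3, the average rejection probability is below $0.39<1-\beta$. Thus $r^*_{\rm ad}\ge T(\sqrt uz)$.

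Next, keep the audit at $0$ and shift each cell by $\sqrt{v/3}\,z$ in its own independent uniform channel. Let $R_g$ be the event that the verifier rejects and makes at most $3N$ draws from cell $g$. In every run, at least two thirds of the cells receive at most $3N$ draws. So if the power is at least $3/4$, the average probability of $R_g$ is at least $1/2$.

However, $R_g$ depends on stream $g$ only through its first $3N$ units, on which the shift has distance $z$. Removing the shift of cell $g$ gives an honest instance, where $R_g$ has probability at most $\alpha$. By Lemma 3, averaging over the shifted channel of $g$ gives probability below $0.39$. This contradiction proves $r^*_{\rm ad}\ge T(\sqrt{v/3}\,z)$. ∎

### B.5 Proof of Proposition 1

Put $\ell=\log m$ and $L=\log J$, and take $n\ge K$. Then $\rho\to0$ and $\rho^3=o(\sigma)$. Theorem 2 gives the claim about $r^*_{\rm cell}$ and the lower bound on $r^*$. Since $\rho\ge\sigma(\sqrt L+\sqrt\ell)$, it remains to construct a certified verifier with radius $\sqrt{uL}+o(\sqrt{u\ell})$.

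Round every score randomly to a bit with the same mean. This preserves honesty and separation, so we may assume that units lie in $\{0,1\}^J$. Suppose first that the laws $P_g$ are known. Put

$$\gamma=(\ell/L)^{1/3},\qquad K_0=\lceil\gamma K\rceil,\qquad D=4\ell/\gamma,\qquad t=\sqrt{u\big(\log(2Jm^4)+9D\big)}.$$

Choose the maximum-likelihood cell $\hat g$ from the first $K_0$ audit units. Reject if $\|\bar X-\mu_{\hat g}\|_\infty>t+8D/K$.

*Step 1: validity.* Let the audit follow $P_g$. For a cell $g'$, put $\mathcal H=\sum_x(\sqrt{P_g(x)}-\sqrt{P_{g'}(x)})^2$.

If $\mathcal H>D/K$, apply Markov's inequality to the square root of the likelihood ratio. This gives $\Pr(\hat g=g')\le(1-\mathcal H/2)^{K_0}\le m^{-2}$.

If $\mathcal H\le D/K$, let $F=\{x:P_g(x)\le4P_{g'}(x)\}$. Outside $F$, each summand of $\mathcal H$ is at least $\max\{P_g(x)/4,P_{g'}(x)\}$. In particular, $P_g(F^c)\le4\mathcal H$. Replace each audit unit outside $F$ by a fresh draw from $P_{g'}$. The resulting law $\tilde P$ satisfies

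$$\chi^2(\tilde P\,\|\,P_{g'})=\mathrm{Var}_{P_{g'}}\big(\mathbf 1_FP_g/P_{g'}\big)\le\mathbb E_{P_{g'}}\big(\mathbf 1_FP_g/P_{g'}-1\big)^2\le9\mathcal H.$$

The last step uses $(\sqrt{P_g/P_{g'}}+1)^2\le9$ on $F$ and the preceding bound outside $F$.

By Cauchy–Schwarz and Hoeffding's inequality, the modified sample mean is farther than $t$ from $\mu_{g'}$ with probability at most $(2Je^{-t^2/u}e^{9D})^{1/2}=m^{-2}$. The number of replaced units is binomial with mean at most $4D$, so it exceeds $8D$ with probability at most $e^{-4D/3}\le m^{-2}$. Summing over $g'$ bounds the false-accusation probability by $2/m$.

*Step 2: power.* Split $\xi_g=\xi_g'+\xi_g''$ into the contributions of the first $K_0$ units and of the rest. With probability at least $1-1/m$, we have $\max_g\xi_g'\le\sqrt{2\ell uK_0/K}$. Since $\hat g$ is independent of the remaining units, $\xi''_{\hat g}\le\sqrt{u\log(2/\beta)}$ with probability at least $1-\beta/2$. On these events the verifier rejects whenever the separation exceeds

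$$t+\frac{8D}K+\sqrt{2\ell uK_0/K}+\sqrt{u\log(2/\beta)}=\sqrt{uL}+o(\sqrt{u\ell}).$$

The equality uses $D/\sqrt L=o(\sqrt\ell)$, $u\le1/L$ and $K_0/K\to0$.

*Step 3: unknown cells.* Use the empirical laws of the calibration sets in place of the $P_g$. The alphabet is finite. So for $n$ large enough, uniformly over instances, all empirical laws are within total variation $1/(mK)$ of the true laws with probability at least $1-1/m$. The false-accusation probability is then at most $4/m$, and the miss probability is at most $\beta/2+2/m$. The required separation grows by at most $1/(mK)$. For large $m$, this proves the claim. ∎

## C Discussions on the Closest Prior Work

**CertClaim.** The model, the permutation verifier, facts (F1) and (F2), and the Chernoff estimate in Appendix B.2 are due to Lu et al. (2026).

**Techniques.** Lemma 1 uses the fractional-power union bound of Gallager (1965). The two branches of $\Gamma$ have the form of the ground-state energy in the two-level model of Derrida (1985). Lemma 2 is the standard Rényi change of measure (Bun and Steinke, 2016; Mironov, 2017). Lemma 3 combines it with projections in the manner of Hoeffding (1948). Hiding a signal in a random coordinate is classical (see Baraud, 2002), as are linear boundaries (see Howard et al., 2020). Step 1 of Appendix B.5 uses the Hellinger testing argument of Le Cam and Birgé.

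## D Potential Limitations and Future Directions

First, when $\sigma\Lambda$ is comparable to $\rho$, we determine $r^*$ only within a factor of two. Proposition 1 shows that cell-wise verifiers need not be optimal, although its construction uses very large calibration sets. Likewise, the adaptive radius is in general determined only up to a constant factor when $J$ grows.

Second, like the original theorem, our guarantees are worst-case bounds in terms of the ranges of the channels. With one batch of three tasks at $\alpha=0.05$ and $\beta\le1/4$, the radius $\rho$ exceeds the range. Our results therefore do not explain the empirical detection rates at that budget, and we report no experiments.

Third, $V_{\rm seq}$ requires calibration units to be generated after the audit. This is natural for open weights, but it prevents the auditor from relying on one fixed calibration set.
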